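# Perfect Foresight of the Integrated Covariance Matrix and the Worst-Case Risk of the Oracle Portfolio

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance forecasts are often compared with an oracle that builds its minimum-variance portfolio from the integrated covariance matrix (ICM) of the holding day itself. We ask how risky this oracle can be when the ICM is known exactly. Consider $p$ continuous, driftless log-prices whose ICM has eigenvalues in $[1/\kappa,1]$, and a gross-exposure bound $c\ge(\kappa+1)/(2\sqrt\kappa)$. The equal-weight portfolio then has variance at most $1/p$. We prove that the largest possible variance of the oracle's return converges, as $p\to\infty$, to the positive constant
$$\Lambda(\kappa)=\min_{\gamma>0}\frac{\{1+(\kappa-1)\gamma\}^2}{4(1+\kappa\gamma)}\cdot\frac{\gamma-1-\log\gamma}{(\gamma-1)^2}.$$
For smaller $c$ we determine the worst case up to absolute constants. If instead the individual integrated variances are at most 1 and the largest eigenvalue is at most $\ell\le p$, the worst case is asymptotic to $2c^2\log\ell$ for fixed $c$ as $\ell\to\infty$. In the first setting, foresight of only a scalar conditioning variable with a smooth covariance function gives a worst case of order $(\log p)/p$.

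**Keywords:** Global minimum-variance portfolio; High-dimensional data analysis; Integrated covariance matrix; Leverage effect; Self-normalized martingales.

## 1 Introduction

Since Markowitz (1952), portfolio construction has relied on covariance matrices, and covariance forecasts are commonly judged by the risk of the portfolios they produce; see Fleming et al. (2003). Engle and Colacito (2006) supported this practice by showing that the true conditional covariance matrix gives the smallest variance. Such comparisons often include an infeasible benchmark, built from latent prices (Fan et al., 2012) or from the data of the holding period (Johansson et al., 2023).

Jiang, Liu and Tang (hereafter JLT) estimate the ICM as a function of a conditioning variable such as the VIX, and use it in a global minimum-variance (GMV) problem with gross exposure at most $c$. Their benchmark, called Oracle, uses the ICM of the day on which the portfolio is held. In their empirical study, where this ICM is estimated, Oracle is *riskier* than both feasible competitors when $c=5$ and $p=60$ or $100$. They suggest dense weights as the reason.

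This observation raises a question that, to our knowledge, has not been studied. If tomorrow's ICM were revealed without error, how risky could the resulting portfolio be?

When volatility is independent of the price shocks, returns are conditionally Gaussian with the ICM as their covariance matrix (Andersen et al., 2003), and the oracle is optimal. It is well known that leverage destroys this conditional normality. We show that the consequences grow with the dimension: the oracle can lose the entire benefit of diversification. We find the exact limiting worst-case variance for well-conditioned ICMs, together with every possible limit law of the oracle's return. We then quantify the effects of the exposure bound, of factors, of partial leverage, and of foreseeing only the conditioning variable.

The closest mathematical work concerns adaptively collected data. The method of mixtures bounds self-normalized martingales (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). Lattimore (2023) and Lin et al. (2023) showed that adaptivity can inflate the error of least squares in a single direction by a factor that grows with the dimension. Those lower bounds give orders of magnitude for a different statistic. To obtain an exact constant, we use the mixture martingale with a possibly indefinite matrix, and match it with prices that move orthogonally to all their past increments. This construction extends the familiar device of moving a martingale orthogonally to its current position; see, for example, Cox and Robinson (2023).

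Section 2 describes the model and Section 3 the oracle portfolio. Section 4 states the main results, Section 5 gives numerical values, and Section 6 concludes. The proofs are in the Appendix.

## 2 Integrated covariance modeling

### 2.1 Overview

We scale the holding day to $[0,1]$ and condition throughout on the information available at the open. As in the theory of JLT, there is no drift:
$$dX_t=\Sigma_t^{1/2}dB_t,\qquad X_0=0.\tag{1}$$
Here $B$ is a $p$-dimensional standard Brownian motion, $p\ge2$, and $\Sigma_t$ is progressively measurable and positive semidefinite. Put $V_t=\int_0^t\Sigma_s\,ds$. The vector of daily returns is $X=X_1$, and the ICM is $A=V_1$. In all our models $A$ is bounded, so a portfolio $w$ chosen at the open satisfies $\operatorname{Var}(w'X)=\mathbb E(w'Aw)$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\preceq$ for the semidefinite order. Let $e=\mathbf 1/\sqrt p$ and $P=I-ee'$. We call $[0,1/2]$ the morning and $(1/2,1]$ the afternoon.

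### 2.2 Even models

A model is *even* if $\Sigma_t$ is a functional of $B$ that is unchanged when $B$ is replaced by $-B$. Then $(X,A)$ and $(-X,A)$ have the same law, so $\mathbb E(X\mid A)=0$. Our lower bounds on variances all use even models. The variance they exhibit is therefore real risk to an investor who knows $A$, since $A$ says nothing about the sign of the return.

## 3 Portfolio analysis with a foreseen ICM

For $c\in[1,\infty]$, let $w(A)$ solve
$$\min_w\ w'Aw\quad\text{subject to}\quad w'\mathbf 1=1,\quad\|w\|_1\le c.\tag{2}$$
If the solution is not unique, any measurable choice is allowed. The oracle's return is
$$r=w(A)'X.$$
Clearly $\mathbb E\{w(A)'Aw(A)\}\le\operatorname{Var}(w'X)$ for every nonrandom feasible $w$. However, the left side need not equal $\operatorname{Var}(r)$, because $w(A)$ depends on the day's shocks.

**Example 1.** Fix $\kappa>1$ and let $\Sigma_t=(2/\kappa)I$ in the morning. Let $\xi$ be the sign of $e'X_{1/2}$. In the afternoon $\Sigma_t$ is diagonal, with $i$th entry $2(1-1/\kappa)$ if $\xi X_{i,1/2}<0$, and zero otherwise. Thus the stocks that moved against the market are the more volatile ones. For every $c$, the oracle gives each of the other stocks $\kappa$ times as much weight. Its afternoon return has variance at most $1/p$. The law of large numbers, applied for each value of $\xi$, gives
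$$\xi r\to\sqrt{\frac{2}{\pi\kappa}}\;\frac{\kappa-1}{\kappa+1}\quad\text{in probability}.\tag{3}$$
The model is even, so $\operatorname{Var}(r)$ stays away from zero. The equal-weight portfolio has variance at most $1/p$.

The next proposition describes which portfolios the oracle can be made to choose. Its first part is a form of the Kantorovich inequality. Put $c_\kappa=(\kappa+1)/(2\sqrt\kappa)$.

**Proposition 1.** *(i) Let $\kappa^{-1}I\preceq A\preceq I$ and $c\ge1$. Write $\sqrt p\,w(A)=e+z$ and $\lambda=p\,w(A)'Aw(A)$. Then $z\perp e$, $\|w(A)\|_1\le c_\kappa$, and*
$$\|z\|^2\le(1-\lambda)(\kappa\lambda-1)\le\frac{(\kappa-1)^2}{4\kappa}.\tag{4}$$
*In particular, the exposure bound has no effect when $c\ge c_\kappa$.*

*(ii) Conversely, let $\lambda\in(1/\kappa,1)$ and $z\perp e$ satisfy (4), and define*
$$A(\lambda,z)=I-\frac{vv'}{1-\lambda+\|z\|^2},\qquad v=(1-\lambda)e+z.$$
*Then $\kappa^{-1}I\preceq A(\lambda,z)\preceq I$. For $c\ge c_\kappa$, the solution of (2) for this matrix is $(e+z)/\sqrt p$.*

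The difficulty is one of timing. A large $r$ requires $z$ to be aligned with $X$. By the time $X$ is known, most of the ICM has already accumulated and cannot be removed.

## 4 Theory

### 4.1 Conditions

Each result uses only the conditions it names.

**(C1)** Almost surely $\kappa^{-1}I\preceq A\preceq I$, where $\kappa>1$.

**(C2)** Almost surely $\max_iA_{ii}\le1$ and $\|A\|\le\ell$, where $2\le\ell\le p$.

**(C3)** $B=\rho W+\sqrt{1-\rho^2}\,W^*$ for independent standard Brownian motions $W$ and $W^*$, and $\Sigma_t$ is adapted to $W$.

**(C4)** A variable $U\in[0,1]$ is observed by the close. The function $\Sigma(u)=\mathbb E(A\mid U=u)$ has a version on $[0,1]$ with eigenvalues in $[1/\kappa,1]$, whose entries have first and second derivatives bounded by a constant $L>0$.

Condition (C1) is the eigenvalue condition of JLT, imposed on the ICM itself; the upper bound 1 only fixes the units. Condition (C2) permits factors of any strength. In (C3), $\rho$ measures the strength of the leverage. Condition (C4) describes the dynamic covariance function of JLT.

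Let $R_p(\kappa,c)$ be the supremum of $\operatorname{Var}(r)$ over all models (1) that satisfy (C1). Let $R_p^*(\ell,c)$ be the corresponding supremum under (C2). For $\gamma>0$, define
$$K(\gamma)=\frac{\{1+(\kappa-1)\gamma\}^2}{4(1+\kappa\gamma)},\qquad\varphi(\gamma)=\frac{\gamma-1-\log\gamma}{(\gamma-1)^2},$$
with $\varphi(1)=1/2$. Finally, let $\Lambda(\kappa)=\min_{\gamma>0}K(\gamma)\varphi(\gamma)$.

### 4.2 Theoretical results for well-conditioned ICMs

We begin with two martingale bounds. For positive definite $M$, the first is the usual mixture inequality.

**Proposition 2.** *Suppose $A\preceq I$ almost surely.*

*(i) Let $M$ be a nonrandom symmetric matrix such that $V+M$ is invertible whenever $0\preceq V\preceq I$. Then*
$$X'(A+M)^{-1}X=\log\frac{\det(A+M)}{\det M}+2S,\qquad\text{where }\ \mathbb E\exp(S)\le1.$$

*(ii) $\mathbb E(\|X\|^2-\operatorname{tr}A)^2\le2p$.*

The next inequality is deterministic. It bounds the oracle's return by the two quadratic forms in Proposition 2.

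**Proposition 3.** *Let $\kappa^{-1}I\preceq A\preceq I$ and $c\ge c_\kappa$. For $\gamma>0$ with $\gamma\ne1$, put $\mu=\gamma/(1-\gamma)$. Then $A+\mu P$ is invertible, and for every $x\perp e$,*
$$p\,\{w(A)'x\}^2\le\frac{K(\gamma)}{(1-\gamma)^2}\left\{x'(A+\mu P)^{-1}x-(1-\gamma)\|x\|^2\right\}.$$

These two propositions give the upper bound in our main result.

**Theorem 1.** *Fix $\kappa>1$ and $c\in[c_\kappa,\infty]$.*

*(i) $\lim_{p\to\infty}R_p(\kappa,c)=\Lambda(\kappa)$. The limit is attained along even models with $\Sigma_t\preceq2I$.*

*(ii) A probability law is the weak limit of $r$, as $p\to\infty$ along some sequence of models satisfying (C1), if and only if it is concentrated on $[-\sqrt{\Lambda(\kappa)},\sqrt{\Lambda(\kappa)}]$.*

*(iii) For every $p\ge2$,*
$$\frac{(\kappa-1)^2}{4\kappa^2}\Big(1-\frac1p\Big)\le R_p(\kappa,c)\le\Big(\frac{\kappa-1}{2\sqrt\kappa}+\frac1{\sqrt p}\Big)^2.$$
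*The upper bound also holds for $1\le c<c_\kappa$.*

The constant satisfies
$$\frac14\Big(1-\frac1\kappa\Big)^2\log(1+\kappa)\le\Lambda(\kappa)<\frac{(\kappa-1)^2}{4\kappa}.\tag{5}$$
Moreover, $\Lambda(\kappa)\sim(\kappa-1)^2/4$ as $\kappa\downarrow1$, and $\Lambda(\kappa)\sim\frac14\log\kappa$ as $\kappa\to\infty$. Hence, for every $\kappa>1$, the oracle's variance can exceed that of equal weights by a factor of order $p$. For large $\kappa$ it can exceed the variance of every single stock.

The following theorem covers all exposure bounds, including the long-only case $c=1$. In the worst case, the bound acts like a cap of order $c^2$ on the condition number.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $\kappa>1$ and $c\in[1,\infty]$, with $\tau=\min(\kappa,4c^2)$,*
$$C^{-1}\Lambda(\tau)\le\liminf_{p\to\infty}R_p(\kappa,c)\le\limsup_{p\to\infty}R_p(\kappa,c)\le C\Lambda(\tau).$$
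*If $\tau\ge8$, both limits lie within $C\log\log\tau$ of $\frac14\log\tau$.*

### 4.3 Theoretical results on factors, leverage and conditioning variables

Once a diverging eigenvalue is allowed, the dependence on $c$ changes from logarithmic to quadratic.

**Theorem 3.** *For $1\le c<\infty$ and $2\le\ell\le p$, we have $R_p^*(\ell,c)\le(c\sqrt{2\log\ell}+6)^2$. If $c$ is fixed and $\ell\to\infty$ with $\ell\le p$, then*
$$R_p^*(\ell,c)/\log\ell\to2c^2.$$
*The limit is attained along even models in which $A=s(I+ff')$, with $s\to1$ and $f$ a random vector.*

Among portfolios with gross exposure at most $c$, even the one that maximizes the absolute return in hindsight has second moment at most $(2+o(1))c^2\log p$. For $\ell=p$, the oracle can reach this extreme.

Any fixed nonzero amount of leverage is enough for these effects.

**Corollary 1.** *Restrict the suprema to models that also satisfy (C3) for a fixed $\rho\in[-1,1]$. Then the limits in Theorem 1(i) and Theorem 3 become $\rho^2\Lambda(\kappa)$ and $2\rho^2c^2$. If $\rho=0$, the oracle's variance is no larger than that of any nonrandom feasible portfolio.*

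Finally, consider an investor who knows the function $\Sigma(\cdot)$ and foresees only $U$.

**Theorem 4.** *Fix $\kappa>1$, $L>0$ and $c\ge c_\kappa$. For large $p$, the supremum of $\operatorname{Var}\{w(\Sigma(U))'X\}$ under (C1) and (C4) lies between $C^{-1}(\log p)/p$ and $C(\log p)/p$, where $C$ depends only on $\kappa$ and $L$.*

Foresight of such an index therefore preserves diversification, although it can cost a logarithmic factor.

## 5 Numerical illustration

Table 1 evaluates the constant in Theorem 1. Its last column is the limit of the elementary upper bound in part (iii). For $\kappa=2$ the minimizer exceeds 1, which is the case where our proof needs an indefinite $M$.

**Table 1:** Limiting worst-case variance of the oracle (rounded).

| $\kappa$ | $c_\kappa$ | minimizing $\gamma$ | $\Lambda(\kappa)$ | $(\kappa-1)^2/(4\kappa)$ |
|---|---|---|---|---|
| 2 | 1.06 | 13 | 0.119 | 0.125 |
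| 5 | 1.34 | 0.4 | 0.495 | 0.800 |
| 10 | 1.74 | 0.08 | 0.779 | 2.025 |
| 100 | 5.05 | 0.0025 | 1.562 | 24.50 |

The effect does not require very large $p$. With $\kappa=2$, part (iii) shows that the oracle can lose to equal weights once $p\ge18$. At $p=100$ it can have more than six times their variance.

## 6 Discussion

The variance of the oracle's daily returns is not a lower bound for the risk of feasible portfolios. The quantity that always gives a lower bound is $\mathbb E\{w(A)'Aw(A)\}$. An oracle benchmark should therefore be scored by its integrated variance.

Our results describe worst cases. They do not show that this mechanism caused the empirical finding of JLT, where estimation error is also present, and they do not concern the theorems of JLT on feasible portfolios. They do show that such a finding can occur with no estimation error at all. The exact limit under (C1) for $c<c_\kappa$ remains open.

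## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 24.

Andersen, T. G., Bollerslev, T., Diebold, F. X., and Labys, P. (2003). Modeling and forecasting realized volatility. *Econometrica*, 71:579–625.

Cox, A. M. G. and Robinson, B. A. (2023). Optimal control of martingales in a radially symmetric environment. *Stochastic Processes and their Applications*, 159.

de la Peña, V. H., Klass, M. J., and Lai, T. L. (2004). Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *The Annals of Probability*, 32:1902–1933.

Engle, R. and Colacito, R. (2006). Testing and valuing dynamic correlations for asset allocation. *Journal of Business & Economic Statistics*, 24:238–253.

Fan, J., Li, Y., and Yu, K. (2012). Vast volatility matrix estimation using high-frequency data for portfolio selection. *Journal of the American Statistical Association*, 107:412–428.

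Fleming, J., Kirby, C., and Ostdiek, B. (2003). The economic value of volatility timing using "realized" volatility. *Journal of Financial Economics*, 67:473–509.

Gerchinovitz, S. and Yu, J. Y. (2014). Adaptive and optimal online linear regression on $\ell^1$-balls. *Theoretical Computer Science*, 519:4–28.

Jiang, B., Liu, C., and Tang, C. Y. Dynamic covariance matrix estimation and portfolio analysis with high-frequency data. Manuscript.

Johansson, K., Ogut, M. G., Pelger, M., Schmelzer, T., and Boyd, S. (2023). A simple method for predicting covariance matrices of financial returns. arXiv:2305.19484.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Conference on Learning Theory*.

Lin, L., Ying, M., Ghosh, S., Khamaru, K., and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: Low-dimensional estimation and inference. *Advances in Neural Information Processing Systems*, 36.

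Markowitz, H. (1952). Portfolio selection. *The Journal of Finance*, 7:77–91.

## Appendix

We use two facts repeatedly. First, if $\mathbb E\exp(S)\le1$, then $\mathbb P(S>t)\le\exp(-t)$, so $\mathbb ES_+\le1$ and $\mathbb ES_+^2\le2$. Second, in an even model in which $A$ is known at noon, $\mathbb Er=0$ and the afternoon return is conditionally centered. In such a model,
$$\operatorname{Var}(r)\ge\mathbb E\{w(A)'X_{1/2}\}^2.\tag{A.1}$$

### A.1 Proof of Proposition 1

(i) Put $y=e+z$. The budget constraint gives $z\perp e$. Since equal weights are feasible, optimality gives $(e-y)'Ay\ge0$. Hence $\|Ay\|\ge e'Ay\ge\lambda$. Because $(\kappa A-I)(I-A)\succeq0$,
$$0\le(\kappa+1)\lambda-\kappa\|Ay\|^2-\|y\|^2\le(\kappa+1)\lambda-\kappa\lambda^2-1-\|z\|^2.$$
This is the first inequality in (4), and maximizing over $\lambda$ gives the second. Finally, $\|w(A)\|_1\le\|y\|\le c_\kappa$. Applying this with $c=\infty$ shows that the unconstrained solution is feasible for every $c\ge c_\kappa$.

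(ii) The only eigenvalue of $A(\lambda,z)$ different from 1 is $\lambda(1-\lambda)/(1-\lambda+\|z\|^2)$. By (4) it is at least $1/\kappa$. Also $v'(e+z)=1-\lambda+\|z\|^2$, so $A(\lambda,z)(e+z)=\lambda e$. This identifies the unconstrained solution. ∎

### A.2 Proof of Proposition 2

(i) Let $Q_t=(V_t+M)^{-1}$, so that $dQ_t=-Q_t\Sigma_tQ_t\,dt$. Put $N_t=\int_0^tX_s'Q_s\,dX_s$. Itô's formula gives
$$d(X_t'Q_tX_t)=2\,dN_t-d\langle N\rangle_t+\operatorname{tr}(Q_t\Sigma_t)\,dt.$$
The last term is $d\log|\det(V_t+M)|$, and the determinant never changes sign. The identity therefore holds with $S=N_1-\langle N\rangle_1/2$. The process $\exp(N_t-\langle N\rangle_t/2)$ is a supermartingale.

(ii) Let $G\sim N(0,I)$ be independent of $(X,A)$, and put $Y=X+(I-A)^{1/2}G$. For each $\theta$, the process $\exp(\mathrm i\theta'X_t+\theta'V_t\theta/2)$ is a bounded martingale. Thus $\mathbb E\exp(\mathrm i\theta'Y)=\exp(-\|\theta\|^2/2)$, and $Y\sim N(0,I)$. Since
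$$\mathbb E(\|Y\|^2-p\mid X,A)=\|X\|^2-\operatorname{tr}A,$$
Jensen's inequality gives the claim. ∎

### A.3 Proof of Proposition 3

Either $\mu>0$ or $\mu<-1$. For $0\preceq V\preceq I$, write
$$V=\begin{pmatrix}\alpha&b'\\ b&H\end{pmatrix}$$
with respect to $\mathbb Re\oplus e^\perp$. The matrix $H+\mu I$ has an inverse bounded in terms of $\gamma$. The Schur complement $\sigma(V)=\alpha-b'(H+\mu I)^{-1}b$ satisfies
$$\lambda_{\min}(V)\le\sigma(V)\le C_\gamma.\tag{A.2}$$
For $\mu<-1$, the lower bound holds because $\sigma(V)\ge\alpha$. For $\mu>0$, it holds because $\sigma(V)=\min_{z\perp e}(e+z)'(V+\mu P)(e+z)$. By block inversion, for every $\eta\ge0$ the matrix $A+\mu P+\eta ee'$ has an inverse bounded in terms of $\kappa$ and $\gamma$ only.

By continuity we may assume $A\prec I$. Define
$$F=\{A(I-A)^{-1}+\gamma P\}^{-1}\succ0.$$
With $D=I-\gamma P$, we have $D^{-1}=I+\mu P$ and $F=\{(I-A)^{-1}-D\}^{-1}$. The Woodbury identity gives
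$$F=D^{-1}(A+\mu P)^{-1}D^{-1}-D^{-1}.$$
For $x\perp e$ we have $D^{-1}x=x/(1-\gamma)$. The right side of the claimed inequality is therefore $K(\gamma)\,x'Fx$.

Let $y=\sqrt p\,w(A)=e+z$. As $c\ge c_\kappa$, we have $Ay=\lambda e$. Put $v=(I-A)y=y-\lambda e$. Then $v'x=y'x$, and by (4),
$$v'F^{-1}v=\lambda(1-\lambda)+\gamma\|z\|^2\le\lambda(1-\lambda)+\gamma(1-\lambda)(\kappa\lambda-1).$$
Maximizing this quadratic in $\lambda$ gives
$$K(\gamma)=\max_{\lambda\in\mathbb R}\{\lambda(1-\lambda)+\gamma(1-\lambda)(\kappa\lambda-1)\}.\tag{A.3}$$
The Cauchy–Schwarz inequality $(v'x)^2\le(v'F^{-1}v)(x'Fx)$ completes the proof. ∎

### A.4 Properties of $\Lambda$

Put $h(s)=s/(1-s)$. Direct integration gives
$$\varphi(\gamma)=\int_0^1\frac{ds}{h(s)+\gamma}.\tag{A.4}$$
As $\gamma\downarrow0$, we have $K\varphi\to\infty$. As $\gamma\to\infty$,
$$K\varphi=\frac{(\kappa-1)^2}{4\kappa}\Big\{1-\frac{\log\gamma}{\gamma}+O(\gamma^{-1})\Big\}.$$
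So the minimum is attained, and the upper bound in (5) holds.

The lower bound in (5) follows from $4K\ge(1-1/\kappa)^2(1+\kappa\gamma)$ and
$$(1+\kappa\gamma)\varphi(\gamma)\ge\int_0^1\min\{1/h(s),\kappa\}\,ds=\log(1+\kappa).$$
Also $4K\varphi\le(1+\kappa\gamma)\log(1+1/\gamma)$. Taking $\gamma=1/(\kappa\log\kappa)$ shows that $\Lambda(\kappa)\sim\frac14\log\kappa$ as $\kappa\to\infty$.

As $\kappa\downarrow1$, the minimizers tend to infinity because $\Lambda(\kappa)\to0$. Then $\gamma\varphi(\gamma)\to1$, and the bound $4K\ge(\kappa-1)^2\gamma^2/(1+\kappa\gamma)$ together with (5) gives $\Lambda(\kappa)\sim(\kappa-1)^2/4$.

### A.5 Proof of Theorem 1

**Step 1: Upper bound.** Fix $\gamma\ne1$. In this step, $C$ depends only on $\kappa$ and $\gamma$. Put $x=PX$ and $M=\mu P+ee'/p$. By (A.2), Proposition 2(i) applies to $M$. The bounds on inverses in Section A.3 give
$$\left|x'(A+\mu P)^{-1}x-X'(A+M)^{-1}X\right|\le C\left(\|X\|^2/p+|e'X|\,\|X\|\right).$$
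The right side has expectation at most $C\sqrt p$.

Let $a_1,\dots,a_{p-1}\in[0,1]$ be the eigenvalues of $PAP$ on $e^\perp$. Then
$$\log\frac{\det(A+M)}{\det M}=\sum_i\log(1+a_i/\mu)+\log\{1+p\,\sigma(A)\}.$$
Proposition 2(ii), applied to the martingale $PX_t$, gives $\mathbb E\big|\|x\|^2-\sum_ia_i\big|\le\sqrt{2p}$. Combining these facts,
$$x'(A+\mu P)^{-1}x-(1-\gamma)\|x\|^2\le\sum_ig(a_i)+Z,$$
where $Z\ge0$, $\mathbb EZ\le C\sqrt p$, and $g(a)=\log(1+a/\mu)-(1-\gamma)a$.

Now $g(0)=0$ and $g'(a)=(1-\gamma)^2/\{h(a)+\gamma\}\ge0$. By (A.4), $g(a_i)\le(1-\gamma)^2\varphi(\gamma)$. Proposition 3 therefore yields
$$\{w(A)'x\}^2\le K(\gamma)\varphi(\gamma)+CZ/p.$$
Since $r=w(A)'x+e'X/\sqrt p$ and $\mathbb E(e'X)^2\le1$, we obtain $\mathbb E\{r^2-K(\gamma)\varphi(\gamma)\}_+\le Cp^{-1/2}$. By continuity, excluding $\gamma=1$ does not change the infimum of $K\varphi$. Thus
$$\sup\mathbb E\{r^2-\Lambda(\kappa)\}_+\to0,$$
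where the supremum is over (C1). This proves the upper bound in (i) and necessity in (ii).

**Step 2: The extremal profile.** Let $\gamma$ minimize $K\varphi$. The maximum in (A.3) is attained at $\lambda=\frac12\{1+\gamma/(1+\kappa\gamma)\}<1$. Put
$$k_0=\lambda(1-\lambda),\qquad k_1=(1-\lambda)(\kappa\lambda-1).$$
Then $K=k_0+\gamma k_1$, and differentiating (A.3) gives $K'=k_1$. Define
$$\zeta(s)=\frac{\sqrt{K/\varphi}}{h(s)+\gamma}.$$
By (A.4) and the first-order condition $K'\varphi+K\varphi'=0$, we have $\int\zeta^2=-K\varphi'/\varphi=k_1$. Also $\int(h+\gamma)\zeta^2=K$. Therefore
$$\int_0^1\zeta=\sqrt{\Lambda(\kappa)},\qquad\int_0^1\zeta^2=k_1,\qquad\int_0^1h\zeta^2=k_0.$$
In particular $k_1>0$, so $\lambda>1/\kappa$.

All three integrands extend continuously to $[0,1]$. Fix $\vartheta\in(0,1)$, and put $z_j=\vartheta\zeta(j/m)/\sqrt m$ for $1\le j<m$. For all large $m$,
$$\sum_jz_j^2\le k_1,\qquad\sum_jh(j/m)z_j^2\le k_0.\tag{A.5}$$

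**Step 3: The extremal model.** Let $p>m+1$, and divide the morning into $m$ equal periods, with price increments $\Delta_1,\dots,\Delta_m$. In period $j$, set $\Sigma_t=2\Pi_j$, where $\Pi_j$ projects onto the orthogonal complement of $e,\Delta_1,\dots,\Delta_{j-1}$.

The vectors $e$ and $q_j=\Delta_j/\|\Delta_j\|$ are orthonormal, and $m\|\Delta_j\|^2\sim\chi^2_{p-j}$. Since $V_{1/2}=m^{-1}\sum_j\Pi_j$,
$$I-V_{1/2}=ee'+\sum_{j<m}(1-j/m)\,q_jq_j'.$$

Let $\xi\in[-1,1]$ be a function of $e'B_{1/2}$; it can be given any law on $[-1,1]$. Put $z=\xi\sum_{j<m}z_jq_j$. By (A.5), Proposition 1(ii) applies to $A(\lambda,z)$.

We claim that $A(\lambda,z)\succeq V_{1/2}$. The matrix $I-A(\lambda,z)$ has rank one, and its range lies in that of $I-V_{1/2}$. The claim is therefore equivalent to
$$(1-\lambda)^2+\xi^2\sum_j\frac{z_j^2}{1-j/m}\le1-\lambda+\xi^2\sum_jz_j^2,$$
which follows from the second inequality in (A.5).

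We may thus set $\Sigma_t=2\{A(\lambda,z)-V_{1/2}\}$ in the afternoon. Then $A=A(\lambda,z)$, Condition (C1) holds, and $\Sigma_t\preceq2I$. The oracle holds $(e+z)/\sqrt p$, which is known at noon, so its afternoon return has variance at most $1/p$. Its morning return is $\xi\sum_jz_j\|\Delta_j\|/\sqrt p$. Consequently, as $p\to\infty$,
$$r-\xi\,\frac{\vartheta}{m}\sum_{j<m}\zeta(j/m)\to0\quad\text{in }L^2.$$
Letting $\vartheta\uparrow1$ and $m\to\infty$ slowly with $p$ gives $r-\xi\sqrt{\Lambda(\kappa)}\to0$ in $L^2$. This proves sufficiency in (ii).

For $\xi=\operatorname{sign}(e'B_{1/2})$, replacing $B$ by $-B$ changes the signs of $\xi$ and of every $q_j$. The model is therefore even, and $\operatorname{Var}(r)\to\Lambda(\kappa)$. This completes (i).

**Step 4: Finite $p$.** Put $a=(\kappa-1)/(2\sqrt\kappa)$. For every $c\ge1$, (4) gives $\sqrt p\,|r|\le|e'X|+a\|X\|$. The upper bound in (iii) follows.

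For the lower bound, take $\Sigma_t=(2/\kappa)I$ in the morning, and let $\xi=\operatorname{sign}(e'X_{1/2})$. Let $q\perp e$ be a unit vector that is a function of $\xi X_{1/2}$. With $\lambda_0=(\kappa+1)/(2\kappa)$, set
$$\Sigma_t=2\{A(\lambda_0,aq)-I/\kappa\}\quad\text{in the afternoon}.\tag{A.6}$$
This model is even and satisfies (C1). By (A.1),
$$p\operatorname{Var}(r)\ge\mathbb E\left(|e'X_{1/2}|+a\,\xi q'X_{1/2}\right)^2.\tag{A.7}$$
The choice $q=\xi PX_{1/2}/\|PX_{1/2}\|$ makes the right side at least $a^2(p-1)/\kappa$. ∎

### A.6 Proofs of Theorems 2 and 3

We need a bound adapted to the $l_1$ norm. It combines the method of mixtures with Maurey's randomization; Gerchinovitz and Yu (2014) use a similar discretization in online regression.

**Lemma 1.** *Suppose $\max_iA_{ii}\le1$, and let $\eta,\beta>0$. There is a variable $S$ with $\mathbb E\exp(S)\le1$ such that, simultaneously for all $\theta\in\mathbb R^p$,*
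$$|\theta'X|\le\tfrac12\theta'A\theta+\tfrac12\min(\eta\|\theta\|_1,p\eta^2)+\frac\beta\eta\|\theta\|_1+p\log\coth\frac\beta2+S.$$

*Proof.* The weights $\omega_n=\exp(-\beta\|n\|_1)\tanh^p(\beta/2)$, $n\in\mathbb Z^p$, sum to 1. Define
$$S=\log\sum_n\omega_n\exp(\eta n'X-\eta^2n'An/2).$$
Then $\mathbb E\exp(S)\le1$, and for every $n$,
$$\eta n'X\le\eta^2n'An/2-\log\omega_n+S.$$
Given $\theta$, round each $\theta_i/\eta$ independently and without bias to an adjacent integer $n_i$. The mean of $\|n\|_1$ is $\|\theta\|_1/\eta$. The variance of $\eta n_i$ is at most $\min(\eta|\theta_i|,\eta^2)$. Average the last display over this rounding, and repeat with $-\theta$. ∎

**Proof of Theorem 2.** By Section A.4, $\Lambda(\tau)\asymp(\tau-1)^2$ for $\tau\le8$, and $\Lambda(\tau)\asymp\log\tau$ for $\tau\ge4$.

*Lower bound.* If $\tau<8$, use Example 1 with $\tau$ in place of $\kappa$. By (3) and Fatou's lemma, the lower limit is at least a constant multiple of $(\tau-1)^2$.

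If $\tau\ge8$, then $\tau/4\le\kappa$ and $c_{\tau/4}\le\sqrt{\tau/4}\le c$. Theorem 1 gives the lower bound $\Lambda(\tau/4)$. By (5), this is at least $C^{-1}\log\tau$ and at least $\frac14\log\tau-C$.

*Upper bound.* If $\tau<4$, then $\tau=\kappa$ and Theorem 1(iii) suffices. Let $\tau\ge4$, and put $w_0=\mathbf 1/p$ and $d=w(A)-w_0/2$. The optimality condition $\{w_0-w(A)\}'Aw(A)\ge0$ gives
$$d'Ad\le w_0'Aw_0/4\le1/(4p).$$
Also $\|d\|_1\le\min(c,c_\kappa)+1/2\le2\sqrt\tau$.

Put $t=2\sqrt{\log\tau}$. Apply Lemma 1 with $\theta=ptd$, $\eta=1$ and $\beta=1/(2t\sqrt\tau)$. Since $\coth x\le1+1/x$,
$$t|d'X|\le\frac{t^2}8+\frac32+\log(5t\sqrt\tau)+\frac Sp.$$
Hence
$$|d'X|\le\frac12\sqrt{\log\tau}+\frac{3/2+\log(5t)+S_+/p}{t}.$$
As $\mathbb E(r-d'X)^2\le1/(4p)$, we get $\limsup_pR_p(\kappa,c)\le\frac14\log\tau+C\log(5t)$. Both assertions follow. ∎

**Proof of Theorem 3.** *Upper bound.* Comparison with equal weights gives $w(A)'Aw(A)\le\ell/p$. Apply Lemma 1 with $\theta=(p/\ell)w(A)$, $\beta=\log\ell$ and $\eta=\sqrt{2\log\ell}$. Here
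$$\log\coth(\beta/2)=\log\frac{\ell+1}{\ell-1}\le\frac4\ell.$$
Dividing by $p/\ell\ge1$ gives $|r|\le c\sqrt{2\log\ell}+9/2+S_+$. The stated bound follows because $9/2+\sqrt2<6$.

*Lower bound.* Let $k=\lceil p(\log\ell)/\ell\rceil$, so that $k\to\infty$ and $k/p\to0$. Put $s=(1+9c^2/k)^{-1}$. Take $\Sigma_t=2sI$ in the morning, and write $G=X_{1/2}/\sqrt s$ and $\xi=\operatorname{sign}(e'G)$.

Let $w$ have weight $(c+1)/(2k)$ on each of the $k$ largest coordinates of $\xi G$, weight $-(c-1)/(2k)$ on each of the $k$ smallest, and zero elsewhere. Then $w$ is feasible and $\|w\|^2\le c^2/k$. Define
$$f=\frac{\sqrt k}{c}\left\{\Big(\|w\|^2+\frac{c^2}k\Big)\mathbf 1-w\right\},$$
and take $\Sigma_t=2sff'$ in the afternoon. The model is even, and $A=s(I+ff')$.

Since $f'w=c/\sqrt k$, the vector $Aw$ is proportional to $\mathbf 1$, so $w(A)=w$. Since $|f_i|\le3c/\sqrt k$, we have $A_{ii}\le1$ and $\|A\|\le1+9c^2p/k$. The latter is at most $\ell$ for large $\ell$, so (C2) holds.

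Fix $\epsilon\in(0,1)$ and put $b=(1-\epsilon)\sqrt{2\log\ell}$. The numbers of coordinates of $G$ above $b$ and below $-b$ are binomial. For large $\ell$ their means are at least $p\ell^{\epsilon-1}$, which is of larger order than $k$. By Chebyshev's inequality, both numbers exceed $k$ with probability tending to 1. On this event $|w'X_{1/2}|\ge\sqrt s\,cb$. Now apply (A.1) and let $\epsilon\downarrow0$. ∎

### A.7 Proof of Corollary 1

Let $r^W=w(A)'\int_0^1\Sigma_t^{1/2}dW_t$. Given $W$, the return $r$ is Gaussian with mean $\rho r^W$ and variance $(1-\rho^2)w(A)'Aw(A)$. Thus
$$\operatorname{Var}(r)=\rho^2\operatorname{Var}(r^W)+(1-\rho^2)\,\mathbb E\{w(A)'Aw(A)\}.$$
The last expectation is at most $1/p$ under (C1), and at most 1 under (C2). It is also at most the variance of any nonrandom feasible portfolio. Our upper bounds apply to $r^W$. Our extremal models are functionals of their driving Brownian motion, so they can be driven by $W$. ∎

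### A.8 Proof of Theorem 4

*Upper bound.* Put
$$y(u)=\sqrt p\,w(\Sigma(u))=\frac{\Sigma(u)^{-1}e}{e'\Sigma(u)^{-1}e}.$$
The derivative of $\Sigma(u)$ has spectral norm at most $Lp$, so $y$ is $Cp$-Lipschitz. Hence
$$|y(U)'X|\le\max_{0\le j\le p^2}|y(j/p^2)'X|+C\|X\|/p.$$
For fixed $u$, the martingale $y(u)'X_t$ has quadratic variation at most $c_\kappa^2$. Its terminal value is therefore sub-Gaussian with this variance proxy. A union bound gives $\mathbb E\{y(U)'X\}^2\le C\log p$.

*Lower bound.* Let $J=\lfloor p^{1/4}\rfloor$, and define $q(u)\in\mathbb R^p$ by
$$q_i(u)=\sqrt{\frac2{pJ}}\sum_{j=1}^J\cos\{2\pi j(u-i/p)\}.$$
For $2J<p$, we have $q(u)\perp e$ and
$$q(u)'q(u^*)=\frac1J\sum_{j=1}^J\cos\{2\pi j(u-u^*)\}.$$
So every $q(u)$ is a unit vector, and $q(1/J),\dots,q(J/J)$ are orthonormal.

Use model (A.6) with $q=q(U)$, where $U$ is the smallest maximizer of $\xi q(u)'X_{1/2}$ on $[0,1]$. Then $\Sigma(u)=A(\lambda_0,aq(u))$. The $l$th derivative of $q_i$ is bounded by $(2\pi J)^l\sqrt{2J/p}$. The first two derivatives of each entry of $\Sigma(u)$ are therefore $O(J^3/p)$, and (C4) holds for large $p$.

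Since $\xi$ is independent of $PX_{1/2}$, the variables $G_j=\sqrt\kappa\,\xi q(j/J)'X_{1/2}$, $1\le j\le J$, are independent standard normals. By (A.7),
$$p\operatorname{Var}\{w(\Sigma(U))'X\}\ge\frac{a^2}\kappa\,\mathbb E\Big(\max_{j\le J}G_j\Big)_+^2\ge C^{-1}\log p$$
for large $p$. ∎
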